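# Optimal Teaching for Online Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a teacher, or an attacker, writes the training stream of a deep network whose weights she never sees, and every label she supplies must be true. How many items does she need to make it compute a function of her choice? For a single perceptron, three suffice at any accuracy. This paper shows that about three items *per neuron* suffice at any depth. The learner is a fully connected ReLU network with standard Gaussian initialization. All its layers are trained together by online gradient descent on the perceptron, hinge or logistic loss. In high enough input dimension, any target network with $L$ hidden layers of width $n$ can be taught with $3nL+2n+O(L^2\log(nL))$ correctly labeled items and one bit of feedback. This number does not depend on the accuracy, the input dimension or the learner's width. At least $n$ items can be necessary, so at each fixed depth the teaching dimension is linear in the number of neurons.

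## 1 Introduction

Optimal teaching asks for the smallest training set that leads a known learning algorithm to a given model [5]. Zhang, Ohannessian, Sen, Alfeld and Zhu [15] posed the question for sequential learners. They showed that a perceptron with unknown initial weights can be taught to any accuracy with three correctly labeled items, and they asked what happens for stochastic gradient descent (SGD).

The theory that followed is mostly about linear models. Its teachers see the weights [8, 9] or estimate them by examining the learner [10]. Methods for teaching neural networks are largely heuristic [11], and Qiu et al. [13] describe the black-box case as a long-standing challenge. Dataset distillation [14] seeks small synthetic training sets for randomly initialized networks, and has guarantees for two-layer learners on multi-index targets [7]. For general deep targets, the universality theorems of Abbe and Sandon [1] and Medvedev et al. [12] use polynomially many examples and a specially built network or initialization.

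We determine the teaching dimension of an ordinary multilayer perceptron with unknown weights, up to a factor depending only on the depth. To our knowledge, no bound independent of the accuracy was known for such a learner.

Three devices are borrowed from [15]: large items that overwhelm the initial weights, items at the decision boundary, and pairs of items whose common part cancels. The rank-one effect of a large gradient step is known for two-layer networks [2]. Chatziafratis et al. [4] use sequences of examples to program online gradient descent.

The learner has $D$ hidden layers of width $m$ and no biases:
$$f_\theta(x)=W_{D+1}\,\sigma(W_D\cdots\sigma(W_1x)),\qquad x\in\mathbb R^d .$$
Here $\sigma(z)=\max(z,0)$ and $\sigma'(0)=0$. It runs Algorithm 1, with the initialization of [6].

**Algorithm 1** Online Multilayer Perceptron

1. Learning parameters: a learning rate $\eta>0$, and initial weights $\theta_0$ with independent entries, $N(0,2/d)$ in $W_1$ and $N(0,2/m)$ elsewhere.
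2. **for** $t=1,2,\dots$ **do**
3. &emsp; receive $(x_t,y_t)$
4. &emsp; $\theta_t\leftarrow\theta_{t-1}+\eta\,y_t\,\psi\big(y_tf_{\theta_{t-1}}(x_t)\big)\,\nabla_\theta f_{\theta_{t-1}}(x_t)$

The function $\psi(z)$ is $\mathbb 1_{(z\le0)}$ for the perceptron loss, $\mathbb 1_{(z\le1)}$ for the hinge loss, and $1/(1+e^z)$ for the logistic loss. Our results hold for all three.

## 2 Approximate Teaching with Unknown $\theta_0$

The target is a network with $L\ge1$ hidden layers of width $n\ge2$,
$$f^*(x)=A_{L+1}\,\sigma(A_L\cdots\sigma(A_1x)),$$
scaled so that each $A_l$ has operator norm at most $1$. The teacher knows $f^*$, the architecture and $\eta$, but not $\theta_0$. She may use any $x\in\mathbb R^d$, and must label it $y=\operatorname{sign}f^*(x)$. After each item she learns whether it was a mistake, that is, whether $yf_\theta(x)\le0$.

A network with zero weights never moves, so success is measured in probability over $\theta_0$. As in [15], positive multiples of a model are identified. Write $\|f\|=\sup_{|x|\le1}|f(x)|$.

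**Definition 1.** *An **$(\epsilon,\delta)$-approximate teaching strategy** chooses each correctly labeled item as a function of the feedback so far. With probability at least $1-\delta$, its final weights $\theta$ must satisfy $\|cf_\theta-f^*\|\le\epsilon$ for some $c>0$.*

**Definition 2.** *The **teaching dimension** $TD_{\epsilon,\delta}(f^*)$ is the least $T$ such that some $(\epsilon,\delta)$-approximate teaching strategy never uses more than $T$ items.*

**Theorem 1.** *There is an absolute constant $C_0$, and for each $L$ a constant $C_L$, such that the following holds. Let $0<\epsilon,\delta<1/2$, and let $f^*$ take both a value $\ge\epsilon$ and a value $\le-\epsilon$ on the unit ball. Suppose*
$$D=L+1,\qquad d\ge 2n+C_0L\log(nL),\qquad m\ge\Big(\frac{n}{\epsilon\delta}\Big)^{C_L}.$$
*Then for every $\eta>0$,*
$$TD_{\epsilon,\delta}(f^*)\le 3nL+2n+C_0L^2\log(nL).$$
*The strategy uses only the feedback on its first item.*

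The *essential dimension* of $f^*$ is the codimension of the subspace of directions along which $f^*$ is constant.

**Theorem 2.** *Let $f^*$ have essential dimension $k\le d/2$. There is $\epsilon_0>0$, depending only on $f^*$, such that $TD_{\epsilon,\delta}(f^*)\ge k$ for all $\epsilon<\epsilon_0$, all $\delta<1/2$, and all $D$, $m$ and $\eta$.*

The target $(\sigma(x_1)-\sum_{i=2}^n\sigma(x_i))/\sqrt n$ has $k=n$ and is representable at every depth. Thus, for fixed $L$, the worst-case teaching dimension is $\Theta(n)$.

The strategy teaches one layer at a time, from the bottom up. One large mistaken item makes all the unfinished layers nearly rank one. The neurons of the lowest of them then behave like separate perceptrons. The teacher addresses them by the ratio of their incoming to their outgoing weight, whose distribution she knows. She writes large weights into them while keeping their activations small, so that the layers above barely move. The layer ends up so large that later items no longer affect it.

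## 3 Teaching One Layer

Put $Q=n/(\epsilon\delta)$. A *constant* depends only on $L$. A quantity is *moderate* if it is at most $Q^C$, and $a\approx b$ means $|a-b|\le Q^Cm^{-c}$. Here $C,c>0$ are constants that may change from line to line. We choose $C_L$ last, so that all such errors are small enough.

**Rescaling.** The teacher writes $W_i=\Lambda_iV_i$, with deterministic scales $\Lambda_i$ that start at $1$. The layers below some $l$ are *finished*. The others are *open* and share a scale $\Lambda_i=\Gamma$. To *feed* $x$ means to present $\Gamma^2x/(\eta\prod_i\Lambda_i)$. By homogeneity, the update becomes
$$V_i\leftarrow V_i+y\,\psi\big(\Gamma^2yf_V(x)/\eta\big)\,(\Gamma/\Lambda_i)^2\,\gamma_ih_{i-1}^\top . \tag{1}$$
Here $h_i$ is the activation of layer $i$ in $f_V$, with $h_0=x$. The vector $\gamma_i$ is the gradient of $f_V$ with respect to the preactivation of layer $i$, with $\gamma_{D+1}=1$.

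An *ideal step* leaves the finished layers fixed and adds $y\gamma_ih_{i-1}^\top$ to each open layer. A neuron is *isolated* if all its incoming and outgoing weights are zero. A step is *clean* if $yf_V(x)<0$ and every neuron in an open hidden layer is isolated or has nonzero preactivation.

The ideal update is continuous in $(V,x)$ at a clean step. Indeed, the activity of the non-isolated open neurons is locally constant, and the activity of an isolated neuron does not affect the gradient at that point.

A *phase* is a fixed number of items depending on a parameter $R$, followed by a change of scale. The change either multiplies $\Gamma$ by $R$, or multiplies $\Lambda_l$ by a fixed multiple of $R$ and declares layer $l$ finished. A phase has an *entry state* and an *exit state*, both functions of $\theta_0$. We require that its ideal run from the entry state be clean for all large $R$, and that the rescaled result tend to the exit state as $R\to\infty$.

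**Lemma 1.** *Suppose that, on an event $\mathcal E$, we have $N$ phases, each entering at the exit state of the previous one. Suppose the first enters at $\theta_0$, consists of one item $Rx$, and multiplies $\Gamma$ by $R$. Then for every $\epsilon'>0$ there are deterministic $R_1,\dots,R_N$ and $\zeta>0$ with the following property. On $\mathcal E$, outside an event of probability $\delta/4$, the true rescaled weights end within $\epsilon'$ of the last exit state, even if $\theta_0$ and the items are perturbed by at most $\zeta$. Moreover, $R_1$ can be taken arbitrarily large.*

*Proof.* Call the learner *$\zeta$-close* to a state if its rescaled weights are within $\zeta$ of that state, $\Gamma\ge1/\zeta$, and $\Gamma/\Lambda_i\le\zeta$ for every finished layer. We work backwards from the last phase.

Suppose $\zeta'$-closeness is required at the exit of a phase. Fix $R$ so large that, outside an event of probability $\delta/(8N)$, the ideal run is clean and ends within $\zeta'/2$ of the exit state. If the phase finishes layer $l$, also require the new ratio $\Gamma/\Lambda_l$ to be at most $\zeta'$.

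With $R$ fixed, consider a $\zeta$-close learner given $\zeta$-perturbed items. By (1) and continuity at clean steps, its run tends to the ideal run as $\zeta\to0$. Hence some deterministic $\zeta\le\zeta'/R$ suffices at the entry, outside another event of probability $\delta/(8N)$.

In the first phase $\Gamma=1$ initially. There $\psi(Ryf_{\theta_0}(x)/\eta)\to1$ and the new $\Gamma$ is $R$, so the same argument applies. □

It is therefore enough to study ideal runs in the limit $R\to\infty$. To *feed $h$ to layer $l$* means to feed an input with $h_{l-1}=h$. Section 4 supplies such inputs.

**Definition 3.** *Let $s,s'$ be nonzero orthogonal vectors. A state is **regular at layer $l$** if*
$$V_l=p_l(s+s')^\top,\qquad V_i=p_iq_{i-1}^\top\quad(l<i\le D+1),\qquad p_{D+1}=1,$$
*and the following holds for $l\le i\le D$. The vector $q_i$ is nonnegative and has the same support as $p_i$. There is a nondegenerate centered Gaussian pair $(X_i,Y_i)$, whose law depends only on $L,l,i$, such that*
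$$\sum_{j:\,(p_{ij},q_{ij})\in\Sigma}\varphi(p_{ij},q_{ij})\approx\mathbb E\big[\varphi(X_i,Y_i);\,(X_i,Y_i)\in\Sigma\big] \tag{2}$$
*for every quadratic monomial $\varphi$ and every sector $\Sigma$ of the open positive quadrant.*

Neuron $j$ of layer $i$ is *live* if $p_{ij}>0$ and *dead* if $p_{ij}<0$. Otherwise it is isolated. A superscript $+$ restricts a vector to the live neurons.

**Lemma 2.** *Fix nonzero orthogonal $s,s'\in\mathbb R^d$ with $|s+s'|^2=d/m$. Outside an event of probability $O(1/m)$, if $f_{\theta_0}(s+s')<0$, then the item $(R(s+s'),+1)$ is a phase whose exit state is regular at layer $1$.*

*Proof.* After $\Gamma$ is multiplied by $R$, the exit state is $V_i=\gamma_ih_{i-1}^\top$. So we take $p_i=\gamma_i$ and $q_i=h_i$.

The preactivations at $\theta_0$ are $z_1=\sqrt{2/m}\,Z_1$ and $z_i=|h_{i-1}|\sqrt{2/m}\,Z_i$, for independent standard Gaussian vectors $Z_i$. We use Gaussian conditioning, as in [3]. Given the forward pass, the restriction of $W_{i+1}$ to $h_i^\perp$ is still Gaussian and independent of $\gamma_{i+1}$. Also $\langle z_{i+1},\gamma_{i+1}\rangle=f$ by homogeneity. Therefore
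$$W_{i+1}^\top\gamma_{i+1}=|\gamma_{i+1}|\sqrt{2/m}\;G_i+\frac{f-|\gamma_{i+1}|\sqrt{2/m}\,\langle G_i,h_i\rangle}{|h_i|^2}\,h_i,$$
where the $G_i$ are further independent standard Gaussian vectors.

With probability $1-O(1/m)$, Gaussian concentration and induction give $|h_i|,|\gamma_i|=1+O(m^{-1/3})$, and the coefficient of $h_i$ above is $O(m^{-1/3})$. So if $Z_{ij}>0$, then
$$(\gamma_{ij},h_{ij})^\top=\sqrt{2/m}\;M_i\,(G_{ij},Z_{ij})^\top,\qquad M_i=I+O(m^{-1/3}),$$
with $M_i$ upper triangular. If $Z_{ij}<0$, both entries vanish.

The empirical second moments of $(G_{ij},Z_{ij})$ are within $O(m^{-1/3})$ of their means, uniformly over sectors. This follows from Bernstein's inequality on a grid of $m$ angles and monotonicity in the sector, using polarization for the mixed moment. The map $M_i^{-1}$ moves the edges of a sector by $O(m^{-1/3})$. This gives (2) with the law $N(0,2I)$.

Almost surely on this event, no $z_{ij}$ vanishes, and no $\gamma_{ij}$ with $Z_{ij}>0$ vanishes. So the step is clean and the supports agree. □

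In a regular state the output is nonnegative, so mistakes can only subtract an item from the weights of live neurons. To add as well, the teacher moves the upper layers to a *tilted state*
$$V_i=p_iq_{i-1}^\top-r\,c_i\,q_i^+(p_{i-1}^+)^\top\quad(l<i\le D+1), \tag{3}$$
where $q_{D+1}^+=1$ and
$$c_i=\prod_{k\in\{l,\dots,D\}\setminus\{i-1,i\}}\langle p_k^+,q_k^+\rangle\qquad(l\le i\le D+1).$$
By (2), $c_i\approx\bar c_i$ for a positive constant $\bar c_i$. For a nonzero activation $h_i$ supported on live neurons, define its *ratio* as $\rho_i=\langle p_i,h_i\rangle/\langle q_i,h_i\rangle$.

**Lemma 3.** *There are constants $\bar r>0$ and $0<\beta<\alpha<\beta\rho^*$ such that the following holds in the state (3) whenever $r\approx\bar r$.*

*(a) If $\rho_l\approx1$, the output is positive. Its gradient with respect to $h_l$ equals $\alpha'q_l-\beta'p_l$ on the live neurons, where $\alpha'\approx\alpha$ and $\beta'\approx\beta$.*

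*(b) If $l<D$, $\rho_l\approx\rho^*$ and $\langle q_l,h_l\rangle\approx1$, the output is negative. For $l<i\le D$, the pair $(\gamma_i,h_i)$ satisfies (2) for a new nondegenerate Gaussian law.*

*Proof.* Dead neurons above layer $l$ have negative preactivation. The live neurons of layer $i+1$ have preactivation
$$\langle q_i,h_i\rangle\,(p_{i+1}-\chi_{i+1}q_{i+1}),\qquad \chi_{i+1}=rc_{i+1}\rho_i .$$
In particular, the output has the sign of $1-\chi_{D+1}$. The gradient with respect to $h_i$, on the live neurons, is $\alpha_iq_i-\beta_ip_i$, where
$$\alpha_i=\langle p_{i+1},\gamma_{i+1}\rangle,\qquad\beta_i=rc_{i+1}\langle q^+_{i+1},\gamma_{i+1}\rangle .$$

In the hidden layers above $l$, each of these inner products sums a quadratic form over a sector. Replace each sum by its expectation from (2). The resulting recursion is locally Lipschitz and has constant length, so the true values are $\approx$ its values. We analyze this limit recursion, started from $\rho_l=\rho$. In it,
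$$\rho_i=\frac{\mathbb E[X_i(X_i-\chi_iY_i);\,X_i>\chi_iY_i,\ Y_i>0]}{\mathbb E[Y_i(X_i-\chi_iY_i);\,X_i>\chi_iY_i,\ Y_i>0]}$$
is continuous in $\chi_i\ge0$ and exceeds $\chi_i$.

Take $\rho=1$ and let $r\to0$. Then every $\chi_i\to0$, while $\alpha_l$ and $\beta_l/r$ tend to positive constants. Put $\alpha=\alpha_l$ and $\beta=\beta_l$. For small $r$ we obtain (a), with $1<\alpha/\beta=O(1/r)$. If $l=D$, fix such an $r=\bar r$ and any $\rho^*>\alpha/\beta$.

Now let $l<D$. For all $\rho\le\alpha/\beta$ we have $\chi_{l+1}=O(1)$, and hence $\chi_i=O(r)$ for $i\ge l+2$. Fix $r=\bar r$ so small that the output is positive for all these $\rho$. Since $\rho_i>\chi_i$, we have $\chi_{D+1}\to\infty$ as $\rho\to\infty$. So the output has a largest zero $\rho_0>\alpha/\beta$, and is negative beyond it.

We claim that at $\rho_0$,
$$\alpha_i>0,\qquad\beta_i>0,\qquad\chi_i<\alpha_i/\beta_i\qquad(l<i\le D). \tag{4}$$
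We have $\alpha_D=1$ and $\beta_D>0$. Suppose $\alpha_i,\beta_i>0$, and let
$$\Delta=(\alpha_iY_i-\beta_iX_i)\,\mathbb 1_{(X_i>\chi_iY_i>0)}.$$
By homogeneity, the output is a positive multiple of $\mathbb E[(X_i-\chi_iY_i)\Delta]$, so this expectation is zero. This forces $\chi_i<\alpha_i/\beta_i$, since otherwise $\Delta$ is negative throughout its support. Consequently
$$0<\mathbb E[\Delta^2]=\alpha_i\mathbb E[Y_i\Delta]-\beta_i\mathbb E[X_i\Delta]=(\alpha_i-\beta_i\chi_i)\,\mathbb E[Y_i\Delta].$$
Thus $\mathbb E[Y_i\Delta]>0$ and $\mathbb E[X_i\Delta]=\chi_i\mathbb E[Y_i\Delta]>0$. These say that $\beta_{i-1},\alpha_{i-1}>0$, which proves (4) by downward induction.

Choose $\rho^*$ slightly above $\rho_0$, so that (4) still holds. On active neurons, $(\gamma_{ij},h_{ij})$ is the image of $(p_{ij},q_{ij})$ under
$$(p,q)\mapsto\big(\alpha_iq-\beta_ip,\ \langle q_{i-1},h_{i-1}\rangle(p-\chi_iq)\big).$$
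By (4), this map is invertible. The preimage of the positive quadrant is the sector $\chi_iq<p<(\alpha_i/\beta_i)q$, which lies strictly inside the positive quadrant. So (2) passes to the image, proving (b). □

We can now write a layer. The teacher will divide its live neurons into a moderate number of *groups*. Some are *units*, which will compute, and the others are *helpers*.

She prepares a list of vectors called *writes*. Each unit $g$ is assigned a write $t_g$, and several units may share one. Each write is also assigned to exactly one helper, its *carrier*. Three more helpers, the *discards*, have $t_g=0$. Every group has a *claim vector* $a_g$.

Put $\kappa=\beta\rho^*-\alpha$ and $\lambda_0=2(\alpha-\beta)/\kappa$. With one further vector $\nu$, we require three conditions.

1. The vectors $s,s',\nu$ are orthogonal to each other and to all claims and writes. Also $|\nu|\approx1$, and the teacher knows $|s|$ and $|s'|$ up to factors $\approx1$.
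2. For all groups $g,g'$, we have $\langle a_g,a_{g'}\rangle\ge0$ and $\langle a_g,t_g\rangle=0$.
3. For every write $t\ne t_g$, we have $\langle a_g,t\rangle\ge1+2\max(0,\langle t_g,t\rangle)$ if $g$ is a unit, and $\langle a_g,t\rangle\ge1+\lambda_0|\langle t_g,t\rangle|$ if $g$ is a helper.

In the next lemma, $p$ and $q$ stand for $p_l$ and $q_l$.

**Lemma 4.** *From a state regular at layer $l$, there is a phase that finishes layer $l$. It uses one item per group, one per write and two more, all labeled $-1$. In its exit state the upper layers are (3), with $r\approx\bar r$. For a deterministic $\mu>0$, the row of $V_l$ at a neuron $j$ of group $g$ is*
$$\frac{q_j}{\sqrt\mu}\Big(\lambda_jt_g-\lambda_j'(a_g+\nu)\Big),\qquad\lambda'_j\approx1, \tag{5}$$
*and all other rows vanish. In a helper, $-\lambda_0\le\lambda_j\le0$. In a unit, $\lambda_j\approx1$ and $p_j/q_j\approx\rho^*$, and the vector $k_g=q|_g/\sqrt\mu$ has norm $\approx1$.*

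*Proof.* Let $\hat s,\hat s'$ be deterministic multiples of $s,s'$ with $\langle s,\hat s\rangle\approx\langle s',\hat s'\rangle\approx1$. The teacher feeds the following vectors to layer $l$, in order.

| Step | Vector |
|---|---|
| Prepare | $R^{-2}(\nu+s)$ |
| Claim, for each group $g$ | $(R/\bar c_l)(\nu+a_g)+\hat s/(\tau_gR)$ |
| Tilt | $\bar r\,\hat s'$ |
| Write, for each write $t$ | $(R/\kappa)\,t+s/R$ |

To choose the thresholds $\tau_g$, let $Q^Cm^{-c}$ bound all errors so far, and set $\mu=m^{-c/2}$. The function $F(\tau)=\mathbb E[Y_l^2;\,X_l>\tau Y_l>0]$ is smooth with negative derivative. In decreasing order, the thresholds are:

- $\rho^*$, for the first discard;
- one for each unit, each increasing $F$ by $\mu$;
- $1$, for the second discard;
- one for each carrier, each increasing $F$ by $\sqrt\mu$;
- $R^{-1/2}$, for the last discard.

The unit thresholds are all $\approx\rho^*$, and the carrier thresholds are all $\approx1$.

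We verify the run by induction over the items. In this proof, $o(1)$ and $O(\cdot)$ refer to $R\to\infty$ with $\theta_0$ fixed. At every item except the tilt, $h_l$ will be $O(R^{-1/2})$, and so is the item's component along $s$. These items therefore change the upper layers, and the components of the rows of $V_l$ along $s$, by $o(1)$.

Every item has a positive component along $s$ or $s'$, and will activate some live neuron in each open hidden layer. Hence dead neurons always have negative preactivation. Isolated neurons stay isolated.

**Prepare.** All live neurons are active and the output is positive. Live row $j$ receives $-R^{-2}c_lq_j(\nu+s)$.

**Claim.** A live neuron not yet claimed has preactivation
$$R^{-1}\Big(p_j\langle s,\hat s\rangle/\tau_g-(c_l/\bar c_l)\,q_j|\nu|^2+o(1)\Big). \tag{6}$$
It is therefore active when $p_j/q_j$ exceeds $\tau_g$ times a common factor $\approx1$. The neurons so activated are, by definition, group $g$. The last discard takes all that remain.

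By (2), every group is nonempty. Up to factors $\approx1$, the sum of $q_j^2$ is $\mu$ over a unit and $\sqrt\mu$ over a carrier.

The output is positive, so each row of the group receives $-R(\lambda_j'+o(1))q_j(\nu+a_g)$, with $\lambda'_j=c_l/\bar c_l$, and an $o(1)$ multiple of $s$. By conditions 1 and 2, its preactivation on every later claim is negative, of order $R^2$.

**Tilt.** No earlier item has a component along $s'$. So $h_l=rp^+$ with $r=\bar r\langle s',\hat s'\rangle$, and the output is positive. The upper layers become (3), up to $o(1)$. The rows of $V_l$ change by $O(1)$ along $s'$, a direction that the phase does not use again.

**Write.** If $t_g\ne t$, condition 3 makes the preactivations in $g$ negative, of order $R^2$. This holds whether or not $g$ has already received its own write, with the coefficients computed below.

If $t_g=t$, the rows of $g$ are exactly orthogonal to $t$ by conditions 1 and 2. Their preactivations are $R^{-1}(p_j|s|^2+o(1))>0$.

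The carrier outweighs the active units, since $\mu/\sqrt\mu\approx0$. Hence $\rho_l\approx1$. By Lemma 3(a), the item is a mistake. Apart from an $o(1)$ multiple of $s$, each active row receives $R(\lambda_j+o(1))q_jt$, where
$$\lambda_j=(\beta'p_j/q_j-\alpha')/\kappa . \tag{7}$$
This is $\approx1$ in a unit and $\approx-\lambda_0/2$ in the carrier. Multiplying $\Lambda_l$ by $R\sqrt\mu$ now gives (5).

**Ties.** It remains to exclude preactivations whose leading term is zero. The teacher may move the tilt size and each fixed threshold by up to $1/m$ without affecting any $\approx$.

For a given $\theta_0$, only finitely many thresholds make the leading term of (6) vanish. Next, fix a write and a nonempty set of active live neurons in each upper hidden layer. The leading term of each live preactivation there is then a polynomial in $r$ that is positive at $r=0$. There are finitely many such sets, so only finitely many tilt sizes cause a tie. By Fubini's theorem, almost every deterministic choice causes no tie, almost surely. All steps are then clean. □

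## 4 Teaching the Whole Network

*Proof of Theorem 1.* We first specify the claims and writes of each layer. We then show that the teacher can feed them, and finally check the labels, the accuracy and the length.

**Coordinates.** Let $E$ be an $n$-dimensional subspace containing the rows of $A_1$, with orthonormal basis $u_1,\dots,u_n$. Regard $A_1$ as an $n\times n$ matrix in this basis. Raise the singular values of $A_1,\dots,A_L$ to at least $\epsilon/(4L)$. This changes the function by at most $\epsilon/4$ and gives the matrices moderate inverses. We build this modified network, while labels always refer to the original $f^*$.

The function $f^*$ is $1$-Lipschitz and depends only on the projection onto $E$. So there is $x_0\in E$ with $f^*(x_0)\le-4$ and $4\le|x_0|\le4/\epsilon$.

Each hidden layer of the learner gets $2b+4$ *controls*: its vectors $s,s',\nu$, an *offset* $o$, and $2b$ *code channels*. The output layer gets one control $s$. Assign orthonormal directions in $E^\perp$ to all the controls and to $n+1$ further vectors $e_0,\dots,e_n$.

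Layer $1$ reads its controls directly from the input, with $s,s'$ scaled as in Lemma 2. A control of a layer $l>1$ is passed upward by a chain of *relays*, one unit in each of the layers $1,\dots,l-1$. A relay has claim $0$. Its write is its predecessor in the chain, or the control's direction if the relay is in layer $1$.

Each layer will have $n+O(Lb)$ writes, which is at most $2^b$ for some $b=O(\log(nL))$. The assumption on $d$ leaves room for all the directions above.

**The first layer.** Let $B\ge1$ be a moderate number, chosen below. For $c=1,\dots,n$, put $v_c=Bu_c+e_c$, and put $v_0=0$. Define
$$z=Bx_0-B^2\sum_{c=1}^n\langle x_0,u_c\rangle e_c,\qquad\omega=|z|e_0 .$$
The vectors $z,\omega,v_1,\dots,v_n$ are mutually orthogonal, and $|z|\ge4B$.

Besides its relays, layer $1$ has units $(c,\pm)$ for $c=0,\dots,n$, with writes and claims
$$t_\pm=z\pm2\omega,\qquad a_{c,\pm}=z\mp(\omega/2+v_c)+o .$$
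Then $t_\pm-a_{c,\pm}=\pm\ell_c-o$, where $\ell_c=\tfrac52\omega+v_c$. Moreover,
$$\langle a_{c,\pm},t_\pm\rangle=0,\qquad\langle a_{c,\pm},t_\mp\rangle=2|z|^2,\qquad\langle t_+,t_-\rangle=-3|z|^2 .$$
Any two of these claims have inner product at least $\tfrac34|z|^2-2B^2>0$.

**The higher layers.** Besides its relays, each layer $l=2,\dots,D$ has $n$ units called *gates*. They are to compute
$$\sigma\big(A_{l-1}(\xi_1-\xi_0,\dots,\xi_n-\xi_0)^\top\big). \tag{8}$$
For $l=2$, the signal $\xi_c$ is unit $(c,+)$ minus unit $(c,-)$. For $l>2$, the signals $\xi_1,\dots,\xi_n$ are the gates of layer $l-1$, and $\xi_0$ is the last relay of the offset of layer $l$.

A gate thus has a row indexed by the units of layer $l-1$. Its write is the positive part of this row, and its claim is the negative part.

**Codes.** In each layer, give distinct writes distinct $b$-element sets of code channels. Add to each write the sum of the channels in its set. Add to the claim of each unit $H=4(b+n+2)$ times the sum of the channels outside the set of its write.

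The claim of a helper is $H'$ times the sum of the channels outside the set of its write, or of all the channels for a discard. In layer $1$ it also contains $H'o$. Here $H'$ is a sufficiently large moderate number.

No code set contains another, so any write $t\ne t_g$ meets a channel of $a_g$. Conditions 1–3 follow. In layer $1$ they use the inner products above. In higher layers they use nonnegativity, disjoint supports, and the bound $n+1$ on the squared norms of a gate's write and claim before the codes are added. Condition 3 holds with slack at least $1$.

Define the *nominal network* to have one ReLU per unit $g$, with row $t_g-a_g-\nu$. Its output applies $A_{L+1}$ to the last gates.

**Feeding a hidden layer.** For layers above the first, the claims and writes are so far only nonnegative patterns on the units of the layer below. Suppose layers $1,\dots,l$ are finished, and let $\pi$ be such a pattern on layer $l$. We show that there is an input $x\perp E$, computed from the nominal network, with two properties.

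- Its activation in layer $l$ is $\approx\sum_g\pi_gk_g$, and is exactly zero outside the units with $\pi_g>0$.
- Consider a control of a layer above $l$. Adding a positive multiple of its direction to $x$ adds the same multiple of a fixed vector to $h_l$. This vector is supported on the control's relay $g$ and is $\approx k_g$.

For $l=1$, the patterns we need use at most one unit of each pair $(c,\pm)$. Set $\langle x,o\rangle=1$, and give each relay's direction its required value. Use $e_0,\dots,e_n$ to make $\langle\ell_c,x\rangle=\pm(\pi_{c,\pm}+1)$ if unit $(c,\pm)$ is used, and $\langle\ell_c,x\rangle=0$ if neither is.

By (5), the used units take approximately the right values, and the unused units $(c,\pm)$ have negative preactivations. Helpers are silenced by the term $H'o$. Indeed, $\langle t_\pm,x\rangle$ is moderate and independent of $H'$ and of the relay values, while relay writes have nonnegative inner product with $x$.

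For $l>1$, aim at preactivation $\pi_g$ for each used gate and $-1$ for each unused gate. Solve (8) for the differences $\xi_c-\xi_0$, and take $\xi_0$ large enough to make all signals nonnegative. Set the other controls of layer $l$ to zero, and apply the statement to layer $l-1$. When $l=2$, use only the units $(c,+)$.

By (5), the gates behave as required. Helpers have nonpositive rows, so they are silent. A relay reads only its predecessor and controls that are now zero, and no other unit reads that predecessor. This proves both properties.

The actual claims, writes and controls of layer $l+1$ are the activation vectors just constructed. Their supports lie within the prescribed units, so conditions 1 and 2 remain valid. Condition 3 survives because of its slack. By the second property and homogeneity, the teacher can feed every vector used in Lemma 4.

**Passing to the next layer.** Suppose layer $l<D$ has just been finished. Take for the new $s,s'$ the fixed vectors of their relays, divided by $2\sqrt\mu$. Then $\langle q_l,s+s'\rangle\approx1$, and $s+s'$ has ratio $\approx\rho^*$.

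Feed $R(s+s')$ to layer $l+1$ with label $+1$, and multiply $\Gamma$ by $R$. By Lemma 3(b), this is a mistake, and the exit state $V_i=\gamma_ih_{i-1}^\top$ satisfies (2).

Ties are excluded as before. Fix the active sets at this item and at the two relay writes. By (7), the entries of $s+s'$ on the two relays are polynomials in $r$, all negative at $r=0$. So the preactivation of each live neuron, and the entry of $\gamma_i$ at each active neuron, is a polynomial in $r$ that is nonzero at $r=0$. For almost every tilt size, none of them vanishes, almost surely. The step is therefore clean, and its exit state is regular at layer $l+1$.

**The output layer.** When layer $D$ is finished, the output weights on its live neurons are $q_j-rc_{D+1}p_j$. By Lemma 3 with $l=D$, they are negative on all units. Let $w_+$ and $w_-$ be the activation vectors for the positive and negative parts of $A_{L+1}$.

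Feed $R(w_++s)$ with label $+1$. The output is negative, so this is a mistake. Then feed $R(w_-+s)$ with label $-1$. The output is $R^2|s|^2+O(R)$, so this is also a mistake. After $\Gamma$ is multiplied by $R$, the exit state has $V_{D+1}=(w_+-w_-)^\top$.

**Labels.** The only items not orthogonal to $E$ are the claims of the units $(c,\pm)$ and the writes $t_\pm$. Their projections onto $E$ are positive multiples of $x_0$ or $x_0\mp u_c$. At these points $f^*\le-3$, so the label $-1$ is correct.

To every other item, add a tiny multiple of a point of $E$ where $f^*$ has the desired sign. This makes its label correct, and Lemma 1 permits the perturbation.

**Accuracy.** No row of the last exit state reads a helper. By (5) and induction over the layers, its output is $\approx$ that of the nominal network, uniformly on the unit ball.

On that ball, the nominal relays, and the contributions of all controls, are bounded by a moderate number independent of $B$. Since $\sigma(a)-\sigma(-a)=a$, the signals entering layer $2$ satisfy
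$$\xi_c-\xi_0=B\langle u_c,x\rangle+O(Hb).$$
By (8), the nominal output is $B$ times the modified target, up to a moderate error independent of $B$.

Choose $B$ so that this error is at most $B\epsilon/4$. Choose $C_L$ so that the $\approx$ error is at most $\epsilon/4$. Finally, choose $\epsilon'$ in Lemma 1 to contribute at most $\epsilon/4$, which is possible because the last exit state has moderate weights. Including the modification of the target, we obtain $\|f_V/B-f^*\|\le\epsilon$.

**The first item.** Lemma 2 assumed $f_{\theta_0}(s+s')<0$. Suppose instead that this value is positive. As $R_1\to\infty$, the first item changes $\theta_0$ by an amount tending to zero, for each of the three losses.

Negating $W_{D+1}$ and all labels commutes with Algorithm 1 and preserves the law of $\theta_0$. So if her first item is not a mistake, the teacher runs the strategy for $-f^*$ with all labels negated, using the same $s,s'$. She fixes the parameters of this second branch first, then takes $R_1$ large, and then takes the perturbation of the first item small. Outside an event of probability $\delta/4$, the feedback selects the right branch and the change in $\theta_0$ is within that branch's tolerance. The total failure probability is at most $3\delta/4+O(1/m)\le\delta$.

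**Length.** A gate or relay costs three items: its claim, its carrier's claim and its write. The units $(c,\pm)$ cost $2n+6$ items in all. There are $nL$ gates, $O(L^2b)$ relays and $O(L)$ other items. The total is $3nL+2n+O(L^2\log(nL))$. □

*Proof of Theorem 2.* Let $N_0$ be the subspace along which $f^*$ is constant. For unit vectors $v\in N_0^\perp$ and $v'\in N_0$, let $O$ be the reflection that exchanges them. The function $f^*\circ O$ is constant along $v$, and $f^*$ is not. By compactness, there is $\epsilon_0>0$ such that $\|f^*-f^*\circ O\|\ge4\epsilon_0$ for all such pairs.

Suppose a strategy with $\epsilon<\epsilon_0$ always uses fewer than $k$ items. Since $\delta<1/2$, there is a feedback sequence conditional on which it succeeds with probability greater than $1/2$. This sequence determines the items. Both $N_0^\perp$ and $N_0$ have dimension at least $k$, so we can choose $v$ and $v'$ orthogonal to all the items.

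Replace the initial $W_1$ by $W_1O$. This preserves the law of $\theta_0$. Since $O$ fixes every item, it also preserves the feedback, and it changes the final function from $f$ to $f\circ O$. Hence there is a $\theta_0$ for which both runs succeed:
$$\|cf-f^*\|\le\epsilon,\qquad\|c'f-f^*\circ O\|\le\epsilon,\qquad c,c'>0 .$$
Since $\|f^*\|=\|f^*\circ O\|$, we get $|c-c'|\,\|f\|\le2\epsilon$. Therefore $\|f^*-f^*\circ O\|\le4\epsilon$, a contradiction. □

## 5 Discussions

The number of items that a deep learner needs is governed by the number of neurons in the target. Unknown weights, truthful labels and mistake-driven updates together cost at most a factor depending on the depth.

Theorem 1 controls only the number of items. Their norms and precision come from the nested limits of Lemma 1. They are enormous, and we give no bound on them. The result is thus not a practical attack. Nor does it settle the question of Medvedev et al. [12], which concerns polynomial-time learning from i.i.d. samples.

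The construction also uses one more hidden layer than the target, and $n+O(L\log(nL))$ input directions that the target ignores. The width is polynomial only at fixed depth. Whether these conditions are needed is open, as is the case of an unknown learning rate.

Finally, the upper and lower bounds differ by a factor of about $3L+2$. It would be interesting to know whether a single item can teach several layers at once.
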